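# The Number of Eigenvalues of the Symmetric Second-Order Cone Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Second-Order Cone Eigenvalue Complementarity Problem (SOCEiCP) for symmetric matrices $A$ and $B$ of order $n$, with $B$ positive definite. We ask how many eigenvalues it can have, and how this depends on the condition number of $B$. For a single Lorentz cone the maximum is exactly $n^2-n+1$. Under the restriction $\operatorname{cond}(B)\le\chi$, the maximum has order $n\min\{n,\chi\}$. For fixed $\chi$ it is $2kn+O(k^2)$, where $k$ is the least positive integer with $\chi\le 2k+1$. For the same cone, the largest possible number of local non-global maximizers of the Rayleigh quotient, over all dimensions, grows like $\log\chi$. It exceeds one if and only if $\chi>3$. For a product of $r$ Lorentz cones of equal dimension, with $r$ fixed, the maximum number of eigenvalues has order $n^{r+1}$.

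**Keywords:** Eigenvalue Problems, Complementarity Problems, Second-Order Cone, Condition Number, Local Optima.

**AMS Subject Classification:** 15A18, 90C33, 90C26

## 1. Introduction

Let $K=K_1\times\cdots\times K_r\subseteq\mathbb R^n$, where $K_a=\{(x_0^a,\bar x^a)\in\mathbb R^{n_a}:\|\bar x^a\|\le x_0^a\}$ is a Lorentz cone. Given $A,B\in\mathbb R^{n\times n}$ with $B$ positive definite (PD), the *Second-Order Cone Eigenvalue Complementarity Problem* (**SOCEiCP**) asks for $\lambda\in\mathbb R$ and $x\ne0$ satisfying

$$w=(\lambda B-A)x,\qquad x^Tw=0,\qquad x\in K,\quad w\in K. \tag{1}$$

We write $\sigma(A,B)$ for the set of these complementary eigenvalues $\lambda$. **Throughout, $A$ and $B$ are symmetric.** Fernandes, Fukushima, Júdice and Sherali [2] showed that this case can be solved by finding a stationary point of

$$\textbf{NLP}_1:\quad\text{Maximize } f(x)=\frac{x^TAx}{x^TBx}\quad\text{subject to } x\in K,\ \ \sum_{a=1}^r x_0^a=1 .$$

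Their symmetric test problems form two families, one with $B=I$ and one with $B=F^TF$ for a random square matrix $F$. This suggests a question. Does an ill-conditioned $B$ only affect numerical accuracy, or can it create additional eigenvalues and local maximizers?

For $r=1$ and $B=I$, Seeger and Torki [11] proved that $\sigma(A,B)$ is finite, and the best known bound is $3n-2$ (see [8, Example 4.6]). In that case, Martínez's theorem on quadratic functions over spheres [7] implies that NLP$_1$ has at most one local non-global maximizer. A general $B$ amounts to keeping the identity matrix and replacing $K$ by $B^{1/2}K$, which for $r=1$ is an ellipsoidal cone. Nishijima [8] recently proved finiteness for all semialgebraic cones, including products of Lorentz cones. His explicit bound is exponential in $n$, and gives $9\cdot17^{n-1}$ for ellipsoidal cones. Optimality conditions for a class of programs containing NLP$_1$ with $r=1$ are given in [12]. Local minimizers of the generalized trust-region subproblem are counted in [1, 13].

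Our main results concern $r=1$ and $n\geq2$. Let $E(n,\chi)$ be the maximum of $|\sigma(A,B)|$ subject to $\operatorname{cond}(B)\le\chi$, where cond is the spectral condition number. Let $k=k(\chi)$ be the least positive integer with $\chi\le2k+1$.

* With no restriction on the condition number, the maximum of $|\sigma(A,B)|$ is exactly $n^2-n+1$ (Theorem 3.1).
* For $n>k$ we have (Theorems 4.3 and 4.4)
$$2k(n-k+1)-1\ \le\ E(n,\chi)\ \le\ 2k(n-2)+3. \tag{2}$$
The two sides differ by $2(k-1)(k-2)$. Thus (2) is exact for $\chi\le5$, and the coefficient of $n$ jumps precisely at $\chi=3,5,7,\dots$
* If NLP$_1$ has $m\ge2$ local non-global maximizers, then $\operatorname{cond}(B)>2^m-1$, whatever the dimension (Theorem 5.2). This is sharp for $m=2$, and condition number $2^{19m}$ suffices whenever $n>m$ (Theorem 5.3).

Three ingredients are classical. The number $n(n-1)$ is Plücker's bound on the class of a plane curve of degree $n$; see [10] for its role in counting complex critical points of eigencurves. The relation between slopes of eigencurves and indefinite inner products is standard [4]. Our examples with many eigenvalues smooth a union of a curve and lines, an idea that goes back to Harnack [5]. The new points are that all critical points can be real for a Lorentz form, and that the condition number controls how many are.

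Section 2 reduces the count to a question about a plane curve. Section 3 determines the unrestricted maximum, and Section 4 proves (2). Local maximizers are treated in Section 5 and products of cones in Section 6. The last section lists what remains open.

## 2. A Two-Parameter Formulation

In Sections 2–5 we take $r=1$. Put $J=\operatorname{diag}(1,-1,\dots,-1)$, so that $K=\{x:x^TJx\ge0,\ x_0\ge0\}$. For nonzero $x,y\in K$, the reverse Cauchy–Schwarz inequality states that

$$x^TJy\ge\sqrt{(x^TJx)(y^TJy)}. \tag{3}$$

Moreover, $x^TJy=0$ only when $x$ and $y$ are parallel vectors of $\partial K$. Every two-dimensional subspace contains a nonzero vector with $x_0=0$, so $J$ is not positive semidefinite on any such subspace.

Define
$$M(\lambda,s)=\lambda B-A-sJ,\qquad p(\lambda,s)=\det M(\lambda,s).$$
By the facts above, a nonzero $x\in K$ solves (1) if and only if $M(\lambda,s)x=0$ for some $s\ge0$ with $s\,x^TJx=0$. If $M(\lambda,s)x=0$ and $M(\lambda',s')x'=0$, then symmetry gives

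$$(\lambda-\lambda')\,x^TBx'=(s-s')\,x^TJx'. \tag{4}$$

If $\ker M(\lambda,s)$ is spanned by $x$, the adjugate of $M$ is $c\,xx^T$ with $c\neq0$. Hence

$$p_\lambda=c\,x^TBx,\qquad p_s=-c\,x^TJx. \tag{5}$$

Let $\Gamma$ be the set of $(\lambda,s)\in\mathbb R^2$ for which $\ker M(\lambda,s)$ contains a nonzero vector of $K$. Let $Z$ be the set of critical values of $f$ on $\partial K\setminus\{0\}$. Thus $\lambda\in Z$ if and only if $\ker M(\lambda,s)$ contains a nonzero vector of $\partial K$ for some real $s$.

By Rellich's theorem [6, Section II.6], there are real analytic *branches* $\mu_1,\dots,\mu_n$ on $\mathbb R$, and analytic $B$-orthonormal vectors $u_i(s)$, with $(A+sJ)u_i=\mu_iBu_i$. Differentiating this identity yields

$$u_j(s)^TJu_i(s)=\mu_i'(s)\,\delta_{ij}\qquad\text{whenever }\mu_i(s)=\mu_j(s). \tag{6}$$

**Proposition 2.1**

*(i) $\Gamma$ is the graph $s=\varphi(\lambda)$ of a continuous function on a closed set $D\supseteq Z$.*

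*(ii) $|Z|\le n(n-1)$.*

*(iii) If a component of $\mathbb R\setminus Z$ meets $D$, then its closure lies in $D$, and $\varphi$ is strictly increasing on that closure.*

*Proof* (i) Suppose $(\lambda,s),(\lambda,s')\in\Gamma$ with $s\ne s'$, and let $x,x'\in K$ be nonzero kernel vectors. By (4), $x^TJx'=0$, so they are parallel. Then $(s-s')Jx=0$, which is impossible. The set $\Gamma$ is closed, and $|s|\le\|\lambda B-A\|$ on $\Gamma$. Hence $D$ is closed and $\varphi$ is continuous.

(ii) Let $q$ be the product of the distinct irreducible factors of $p$. The coefficient of $s^n$ in $p$ is $\pm1$, so no factor depends on $\lambda$ alone. Therefore $q$ and $q_s$ are coprime.

Let $z\in Z$. By (6), either some branch through $(z,\varphi(z))$ has slope zero, or two such branches have slopes of opposite signs. Each of these branches satisfies $q_\lambda\mu_i'+q_s=0$, so in both cases $q=q_s=0$ at this point. Bézout's theorem gives the bound.

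(iii) Let $\lambda\in D\setminus Z$. The kernel of $M(\lambda,\varphi(\lambda))$ contains some $x\in\operatorname{int}K$, and no nonzero $y$ with $y^TJy=0$. It is therefore spanned by $x$. By (5), the curve $p=0$ is locally a graph over $\lambda$, with derivative $x^TBx/x^TJx>0$, and the kernel vector stays in $\operatorname{int}K$. Hence $D\setminus Z$ is open and $\varphi'>0$ on it. The claim follows because $D$ is closed. ■

In this notation,

$$\sigma(A,B)=\{\lambda\in Z:\varphi(\lambda)\ge0\}\cup\{\lambda\in D\setminus Z:\varphi(\lambda)=0\}. \tag{7}$$

**Proposition 2.2** *We have $|\sigma(A,B)|\le|Z|+1$. For all large $T$, we have $|\sigma(A-TJ,B)|=|Z|+1$.*

*Proof* By (7) and Proposition 2.1(iii), each component of $\mathbb R\setminus Z$ contains at most one eigenvalue. If it contains one and has a finite left endpoint $z$, then $\varphi(z)<0$, so $z\in Z$ is not an eigenvalue. Only one component has no finite left endpoint. This proves the inequality.

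Replacing $A$ by $A-TJ$ preserves $Z$ and adds $T$ to $\varphi$. For large $T$, every element of $Z$ is then an eigenvalue. Also, the smallest ordinary eigenvalue of the pair $(A-TJ,B)$ tends to $-\infty$. Once it is below $\min_{x\neq0}x^TAx/x^TBx$, it lies outside $Z$ and its eigenvector satisfies $x^TJx>0$. This gives one more complementary eigenvalue. ■

## 3. The Maximum Number of Eigenvalues

Call a real point a *turning point* of a polynomial $p(\lambda,s)$ if
$$p=p_s=0,\qquad p_\lambda\,p_{ss}\ne0 .$$
Turning points are nondegenerate zeros of $(p,p_s)$, so they persist under small changes of the coefficients. They are also preserved by invertible affine substitutions in which $\lambda$ depends only on the first new variable.

For $p=\det M$, the condition $p_\lambda\neq0$ forces a one-dimensional kernel, and then (5) shows that $\lambda\in Z$. By Proposition 2.1(i), distinct turning points give distinct elements of $Z$.

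**Theorem 3.1** *For a single Lorentz cone in $\mathbb R^n$, $n\ge2$, the maximum of $|\sigma(A,B)|$ is $n^2-n+1$.*

*Proof* The upper bound follows from Propositions 2.1 and 2.2. For the lower bound, it suffices to construct a pair with $n(n-1)$ turning points. We use induction, starting from the trivial case $n=1$.

Let $(A,B)$ be such a pair of order $n$. After subtracting a multiple of $B$, we may assume that $A$ is negative definite. All turning points then have $\lambda<0$. Since $A$ is definite, a congruence that preserves $J$ makes $A$ diagonal. After a small perturbation,
$$A+sJ=\operatorname{diag}\big(s-s_0,\,-(s-s_1),\dots,-(s-s_{n-1})\big)$$
with distinct $s_j$. For $c=(c_0,\dots,c_{n-1})^T$ and $\delta>0$, set
$$\hat A=\begin{bmatrix}A&c\\c^T&0\end{bmatrix},\qquad \hat B=\begin{bmatrix}B&0\\0&1/\delta\end{bmatrix},\qquad 
\hat p(\lambda,s)=\det\begin{bmatrix}M(\lambda,s)&-c\\-c^T&\lambda/\delta+s\end{bmatrix}.$$

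As $\delta\to0$, we have $\delta\hat p\to\lambda p$ coefficientwise. The $n(n-1)$ old turning points therefore persist, and stay away from $\lambda=0$.

On the scale $\lambda=\delta\eta$ we obtain instead
$$\hat p(\delta\eta,s)\to p(0,s)\big(\eta-h(s)\big),\qquad h(s)=-s-\frac{c_0^2}{s-s_0}+\sum_{j\ge1}\frac{c_j^2}{s-s_j}.$$
Each simple zero of
$$h'(s)=-1+\frac{c_0^2}{(s-s_0)^2}-\sum_{j\ge1}\frac{c_j^2}{(s-s_j)^2}$$
gives a turning point of this limit.

Take $c_0>\max_j|s_j-s_0|$. The points $s_1,\dots,s_{n-1}$ divide $\mathbb R$ into $n$ open intervals. In each of them choose $t$ with $0<|t-s_0|<c_0$. For small nonzero $c_1,\dots,c_{n-1}$, we have $h'(t)>0$ at all chosen points. However, $h'$ is negative near both ends of each interval, and it does not change sign at the pole $s_0$. Thus $h'$ has at least $2n$ real zeros. Its numerator has degree $2n$, so they are simple.

For small $\delta$, the new pair has $n(n-1)+2n=(n+1)n$ turning points. ■

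## 4. The Role of the Condition Number

### 4.1. *An upper bound*

Scale $B$ so that $I\preceq B\preceq\chi I$. With $e=(1,0,\dots,0)^T$ we have $I+J=2ee^T$, and hence

$$B-J\succeq0,\qquad B+J\succeq2ee^T,\qquad B+\chi J\preceq2\chi\,ee^T. \tag{8}$$

**Lemma 4.1** *Let $y_1,\dots,y_m\in K\setminus\{0\}$, $m\geq2$, satisfy $y_i^T(B+J)y_j\le0$ for all $i\ne j$. Then $\chi\ge2m-1$. The inequality is strict if one of these products is negative.*

*Proof* Let $G$ and $H$ be the Gram matrices of the $y_i$ with respect to $B+J$ and $J$. If $\alpha^TG\alpha=0$, then $|\alpha|^TG|\alpha|\le0$. By (8), the vector $\sum|\alpha_i|y_i$ has first coordinate zero, so $\alpha=0$. Thus $G$ is PD.

Write $G=cI-N$ with $c>\|G\|$. The matrix $N$ is entrywise nonnegative and $\|N\|<c$. The Neumann series shows that $G^{-1}$ is entrywise nonnegative, with $(G^{-1})_{ij}>0$ whenever $G_{ij}<0$. The $y_i$ are linearly independent, so $H$ is nonnegative with positive off-diagonal entries. Therefore $\operatorname{tr}(G^{-1}H)\ge0$, strictly if some $G_{ij}<0$.

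Consider the quotient $y^TJy/y^T(B+J)y$ on the span of the $y_i$. By (8) it is at most $1/2$. On the $(m-1)$-dimensional subspace where the first coordinate vanishes, nonzero vectors satisfy
$$y^TJy=-\|y\|^2,\qquad 0<y^T(B+J)y\le(\chi-1)\|y\|^2.$$
The Courant–Fischer theorem now gives
$$\operatorname{tr}(G^{-1}H)\le\frac12-\frac{m-1}{\chi-1},$$
and both claims follow. ■

Let $\lambda_1(s)\ge\dots\ge\lambda_n(s)$ be the numbers $\mu_i(s)$ in decreasing order. Since $-B\preceq J\preceq B$, each $\lambda_j$ is 1-Lipschitz. The set $Z$ is the union of the sets
$$Z_j=\{z\in Z:\lambda_j(\varphi(z))=z\}.$$
The next lemma needs no genericity assumption.

**Lemma 4.2** *If $z,z',z''\in Z_j$ and $\varphi(z)<\varphi(z')<\varphi(z'')$, then $z>z''$.*

*Proof* Denote the three values of $\varphi$ by $a<b<c$, and suppose that $z<z''$.

(i) We first show that $\lambda_j$ is strictly increasing on $[a,c]$. Call $s$ a *descent* if $\lambda_j$ is strictly decreasing near $s$. If $(\lambda_j(s),s)\notin\Gamma$, then by (6) all branches through this point have negative slope, so $s$ is a descent. Hence every $s$ that is not a descent satisfies $s=\varphi(\lambda_j(s))$.

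For $\ell\in(z,z'')$, neither the first nor the last solution of $\lambda_j(s)=\ell$ in $[a,c]$ is a descent. Both therefore equal $\varphi(\ell)$. In the same way, the last solution of $\lambda_j(s)=z$ is $a$, and the first solution of $\lambda_j(s)=z''$ is $c$. Thus $\lambda_j$ maps $[a,c]$ bijectively onto $[z,z'']$, and is increasing there.

(ii) On each side of $b$, the function $\lambda_j$ agrees locally with an analytic branch, whose slope at $b$ is nonnegative. By (6), at most one index $i$ has $\mu_i(b)=z'$ and $\mu_i'(b)\ge0$, since otherwise $J$ would be positive semidefinite on a plane. Hence $\lambda_j=\mu_i$ near $b$.

Any other branch through $(z',b)$ has negative slope, so it passes from above $\mu_i$ to below it. But exactly $j-1$ branches lie above $\mu_i$ on both sides of $b$. So there is no other branch through this point, and the kernel is spanned by $u_i(b)$. Since $z'\in Z$, (6) gives $\mu_i'(b)=0$. As $\mu_i$ is strictly increasing,
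$$\mu_i(b+t)=z'+\gamma t^d+O(t^{d+1}),\qquad\gamma>0,\quad d\ge3\text{ odd}.$$

(iii) For small $t>0$, the vectors $u_i(b\pm t)$ lie in $K$ up to sign, and they have $B$-norm one. From (3), (4) and (6),
$$\mu_i'(b+t)\,\mu_i'(b-t)\le\big(u_i(b+t)^TJu_i(b-t)\big)^2\le\Big(\frac{\mu_i(b+t)-\mu_i(b-t)}{2t}\Big)^2 .$$
Dividing by $t^{2d-2}$ and letting $t\to0$ gives $d^2\gamma^2\le\gamma^2$, a contradiction. ■

**Theorem 4.3** *Let $r=1$ and $n\ge2$, and let $k$ be a positive integer. If $\operatorname{cond}(B)\le2k+1$, then $|\sigma(A,B)|\le2k(n-2)+3$.*

*Proof* Take $\chi=2k+1$. Every $z\in Z$ is a value of $f$ at a vector with $x^TJx=0$, so $\lambda_n(s)\le z\le\lambda_1(s)$ for all $s$. Hence $Z_1$ can contain only $\min\lambda_1$, and $Z_n$ only $\max\lambda_n$. By Proposition 2.2, it remains to prove $|Z_j|\le2k$ for $1<j<n$.

Suppose that $z_1,\dots,z_{2k+1}\in Z_j$ are distinct. The numbers $s_i=\varphi(z_i)$ are then distinct, and we order the points so that they increase. Let $y_i\in\partial K$ be corresponding nonzero kernel vectors, no two of which are parallel. With $\theta_{il}=(s_i-s_l)/(z_i-z_l)$, equation (4) gives

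$$y_i^T(B+J)y_l=(\theta_{il}+1)\,y_i^TJy_l,\qquad y_i^TJy_l>0. \tag{9}$$

For $l\ge i+2$, Lemma 4.2 and the Lipschitz bound imply $\theta_{il}\le-1$. Lemma 4.1 therefore applies to the $k+1$ vectors $y_1,y_3,\dots,y_{2k+1}$. Its inequality is an equality here, so $\theta_{1,2k+1}=-1$.

Being 1-Lipschitz, $\lambda_j$ must then be affine with slope $-1$ on $[s_1,s_{2k+1}]$. By (9), Lemma 4.1 applies to all $2k+1$ vectors. It gives $\chi\ge4k+1$, a contradiction. ■

### 4.2. *A lower bound*

**Theorem 4.4** *Let $r=1$, $1\le k<n$, $\chi>2k-1$, and $B=\operatorname{diag}(1,\chi I_{k-1},I_{n-k})$. There is a symmetric $A$ with $|\sigma(A,B)|\ge2k(n-k+1)-1$.*

For $k=1$ this matrix $B$ is the identity.

*Proof* Put $t=s+\lambda$, so that $M=\lambda(B+J)-A-tJ$. Write
$$B+J=\operatorname{diag}(P,0),\qquad J=\operatorname{diag}(J',-I_{n-k}),\qquad P=\operatorname{diag}(2,(\chi-1)I_{k-1}).$$
Let $O$ be an orthogonal matrix of order $k$ whose first row is constant. The columns $y_i$ of $P^{-1/2}O$ are $P$-orthonormal, and
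$$y_i^TJ'y_i=\frac1k\Big(\frac12-\frac{k-1}{\chi-1}\Big)>0 .$$

Set $A'=\sum_i i\,Py_iy_i^TP$. Near $t=0$, the pair $(A'+tJ',P)$ has simple eigenvalues $\nu_i(t)$ with $\nu_i(0)=i$, and $P$-orthonormal eigenvectors $y_i(t)$. Choose $\delta>0$ so that $\nu_i'(t)=y_i(t)^TJ'y_i(t)>0$ on $[-\delta,\delta]$ and the intervals $[\nu_i(-\delta),\nu_i(\delta)]$ are disjoint. The first coordinate $\gamma_i(t)$ of $y_i(t)$ is then nonzero.

Take distinct $a_1,\dots,a_{n-k}\in(-\delta,\delta)$. With $e\in\mathbb R^k$ the first unit vector and $\mathbf 1$ the vector of ones, define
$$A=\begin{bmatrix}A'&\varepsilon\,e\mathbf 1^T\\ \varepsilon\,\mathbf 1e^T&\operatorname{diag}(a_l)\end{bmatrix}.$$
A Schur complement gives
$$p=\det P\,\prod_i(\lambda-\nu_i(t))\prod_l(t-a_l)\Big(1-\varepsilon^2\sum_i\frac{\gamma_i(t)^2}{\lambda-\nu_i(t)}\sum_l\frac1{t-a_l}\Big).$$

Fix $i$ and $l$, and substitute $\lambda=\nu_i(a_l)+\varepsilon\eta$ and $t=a_l+\varepsilon\xi$. As $\varepsilon\to0$, the polynomial $\varepsilon^{-2}p$ tends to a nonzero multiple of
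$$\big(\eta-\nu_i'(a_l)\,\xi\big)\xi-\gamma_i(a_l)^2 .$$
This limit has two turning points, at $\xi=\pm\gamma_i(a_l)/\sqrt{\nu_i'(a_l)}$. For small $\varepsilon$ we obtain $2k(n-k)$ elements of $Z$, two near each $\nu_i(a_l)$.

At $\varepsilon=0$ and $t=\pm\delta$, the number $\nu_i(\pm\delta)$ is a simple root in $\lambda$, with a kernel vector in $\operatorname{int}K$. For small $\varepsilon$ there are therefore nearby points $\ell_i^\pm\in D\setminus Z$ at which $\varphi(\lambda)+\lambda=\pm\delta$. If $(\ell_i^+,\ell_{i+1}^-)$ contained at most one element of $Z$, then $\varphi(\lambda)+\lambda$ would increase across this interval, by Proposition 2.1(iii). But it goes from $\delta$ to $-\delta$. This gives $2(k-1)$ further elements of $Z$.

Thus $|Z|\ge2k(n-k+1)-2$. Subtracting a large multiple of $J$ from $A$ completes the proof, by Proposition 2.2. ■

Theorems 4.3 and 4.4 prove (2). For example, $E(n,\chi)=4n-5$ when $n\ge3$ and $3<\chi\le5$.

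**Corollary 4.5** *For all $n\ge2$ and $\chi\ge1$,*
$$\tfrac13\,n\min\{n,\chi\}\le E(n,\chi)\le2n\min\{n,\chi\}.$$

*Proof* We have $\chi/3\le k(\chi)\le\chi$. The upper bound follows from Theorems 3.1 and 4.3. Theorem 4.4 with $k=\min\{k(\chi),\lfloor n/2\rfloor\}$ gives at least $kn$ eigenvalues, which proves the lower bound. ■

## 5. Local Maximizers of NLP$_1$

The number of eigenvalues can grow linearly with the condition number. We now show that the number of local maximizers grows only logarithmically.

We use the standard second-order conditions [9, Section 12.5]. Let $v\in\partial K\setminus\{0\}$ and $z=f(v)$. If $v$ is a local maximizer of $f$ on $\partial K$, then for some $s$,

$$M(z,s)v=0,\qquad d^TM(z,s)d\ge0\quad\text{whenever }d^TJv=0. \tag{10}$$

Conversely, suppose that (10) holds with $s>0$, and with strict inequality unless $d$ is parallel to $v$. Then $v$, suitably scaled, is a strict local maximizer of NLP$_1$.

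### 5.1. *A bound independent of the dimension*

**Lemma 5.1** *The local non-global maximizers of NLP$_1$ lie on $\partial K$. Their values are distinct, and smaller than the maximum of $f$ on $\partial K\setminus\{0\}$.*

*Proof* Let $v$ be such a point, with value $z$. It locally minimizes $x^T(zB-A)x$ on $K$. If $v$ were interior, then $zB-A\succeq0$ and $v$ would be global. So $v\in\partial K$, and (10) holds with $s\ge0$. The matrix $M=M(z,s)$ is not positive semidefinite, since otherwise $x^T(zB-A)x\ge s\,x^TJx\ge0$ on $K$.

On the hyperplane $\mathcal H=\{y:y^TJv=1\}$, define $\pi(y)=y-\frac12(y^TJy)v$. This is a continuous retraction of $\mathcal H$ onto $\mathcal H\cap\partial K$, a set that meets every ray of $\partial K$ except that of $v$. Moreover,
$$\pi(y)^T(zB-A)\pi(y)=y^TMy .$$
The right side takes negative values on $\mathcal H$, so $f$ exceeds $z$ somewhere on $\partial K$. It is also convex on $\mathcal H$ by (10), so none of its zeros is a local minimizer. Hence no other ray of $\partial K$ with value $z$ is locally maximal. ■

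**Theorem 5.2** *Let $r=1$. If NLP$_1$ has $m\ge2$ local non-global maximizers, then $\operatorname{cond}(B)>2^m-1$.*

*Proof* Assume (8) with $\chi=\operatorname{cond}(B)$. Add a global maximizer of $f$ on $\partial K$ to the given points. By Lemma 5.1, this gives $v_0,\dots,v_m\in\partial K$ satisfying (10), with values $z_0>\dots>z_m$ and multipliers $s_i$. Normalize $v_i^TBv_i=1$, and put
$$g_i=v_{i-1}^TJv_i>0,\qquad\theta_i=\frac{s_{i-1}-s_i}{z_{i-1}-z_i},\qquad i=1,\dots,m.$$

By (4), the Gram matrix of $v_{i-1},v_i$ with respect to $B+cJ$ has unit diagonal and off-diagonal entry $(\theta_i+c)g_i$. By (8), it is positive semidefinite for $c=\pm1$, and it is not PD for $c=\chi$. The first fact gives $(1+|\theta_i|)g_i\le1$. The second gives $|\theta_i+\chi|g_i\ge1$, and the first excludes $(\theta_i+\chi)g_i\le-1$. Therefore

$$1+|\theta_i|\le 1/g_i\le\chi+\theta_i. \tag{11}$$

Now let $1\le i<m$ and $M=M(z_{i+1},s_{i+1})$. Then $v_j^TMv_j=z_{i+1}-z_j$ for all $j$. Since $M(z_i,s_i)v_i=0$, we also have
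$$v_{i-1}^TMv_i=-(z_i-z_{i+1})(\theta_i-\theta_{i+1})g_i .$$
Choose $\rho>0$ so that $d=v_{i-1}-\rho v_i$ satisfies $d^TJv_{i+1}=0$. By (10), $d^TMd\ge0$, that is,
$$2\rho(\theta_i-\theta_{i+1})g_i\ \ge\ \frac{z_{i-1}-z_{i+1}}{z_i-z_{i+1}}+\rho^2\ >\ 2\rho .$$
Hence $\theta_i-\theta_{i+1}>1/g_i\ge1+|\theta_i|$.

In terms of $\omega_i=1-\theta_i$, this implies $\omega_{i+1}>\max\{2,2\omega_i\}$. Thus $\omega_m>2^{m-1}$. Finally, (11) gives
$$\chi\ge1-2\theta_m=2\omega_m-1>2^m-1.\qquad■$$

### 5.2. *Examples*

**Theorem 5.3** *Let $r=1$.*

*(i) For $n\ge3$ and $\chi>3$, there is a pair with $\operatorname{cond}(B)=\chi$ for which NLP$_1$ has at least two local non-global maximizers.*

*(ii) For $n>m\ge2$, there is a pair with $\operatorname{cond}(B)\le2^{19m}$ for which NLP$_1$ has at least $m$ local non-global maximizers.*

*Proof* We construct $m+1$ points with distinct values that satisfy the sufficient condition following (10), where $m=2$ in part (i). It is enough to do so for $n=m+1$. Indeed, that condition survives passing to $A\oplus(-LI)$ and $B\oplus\beta I$, where $\beta$ is an eigenvalue of $B$ and $L$ is large.

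(i) Take $B=\operatorname{diag}(1,\chi,1)$ and $x^TAx=x_0x_1+\varepsilon x_0x_2-T\,x^TJx$. At $x=(1,\cos\alpha,\sin\alpha)$,
$$f=\frac{\cos\alpha+\varepsilon\sin\alpha}{2+(\chi-1)\cos^2\alpha}.$$
For $\varepsilon=0$, this function has nondegenerate local maxima at $\alpha=\pi$ and at the two solutions of $\cos\alpha=\sqrt{2/(\chi-1)}$. For small $\varepsilon>0$ they persist and have distinct values. A large $T$ makes their multipliers positive.

(ii) Let $a_i=32^i$. Define symmetric matrices indexed by $0,\dots,m$ as follows, where $i<j$:
$$\begin{aligned}
G_{ii}&=0,& G_{ij}&=2^j,\\
\tilde B_{ii}&=2^ia_i^3,& \tilde B_{ij}&=-2^j\frac{a_i^2a_j^2}{a_i+a_j},\\
\tilde A_{ii}&=2^ia_i,& \tilde A_{ij}&=-2^j\Big(a_j+\frac{a_i^2}{a_i+a_j}\Big).
\end{aligned}$$
For a vector $y$, write $Y_j=\sum_{i\le j}y_i$. Any numbers $c_j$ satisfy

$$\sum_{i,j}c_{\max\{i,j\}}\,y_iy_j=\sum_jc_j\,(Y_j^2-Y_{j-1}^2). \tag{12}$$

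*The condition number.* By (12) and summation by parts, $y^TGy\le2^mY_m^2-\|y\|^2$. So $G$ has $m$ eigenvalues at most $-1$. As its trace is zero, the remaining eigenvalue is at least $1$. Also $\|G\|\le m2^m$. Hence $G=V^TJV$ for some $V$ with $\operatorname{cond}(V^TV)\le m2^m$.

Next, $|\tilde B_{ij}|\le4^{-|i-j|}(\tilde B_{ii}\tilde B_{jj})^{1/2}$, and $2\sum_{d\geq1}4^{-d}=2/3$. Thus $\tilde B$ lies between $1/3$ and $5/3$ times $\operatorname{diag}(2^{16i})$. Set $A=V^{-T}\tilde AV^{-1}$ and $B=V^{-T}\tilde BV^{-1}$. Then $B$ is PD and
$$\operatorname{cond}(B)\le5m\,2^{17m}\le2^{19m}.$$

*The first-order condition.* Each column $v_l$ of $V$ lies in $\partial K$ up to sign. We verify the sufficient condition at $v_l$ with $z_l=a_l^{-2}$ and $s_l=a_l$.

After shifting all indices by $-l$, the matrix $V^TM(z_l,s_l)V$ becomes $2^la_lN$. Here $N=\tilde B-\tilde A-G$ is given by the same formulas on the index set $\{-l,\dots,m-l\}$. Put $c_j=2^j(1-a_j)$. Then $N_{ij}=-c_{\max\{i,j\}}+R_{ij}$, where $R$ is symmetric and
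$$R_{ii}=2^i(a_i^3-2a_i+1),\qquad R_{ij}=2^j\,\frac{a_i^2(1-a_j^2)}{a_i+a_j}\quad(i<j).$$
Since $a_0=1$, row $0$ of $N$ vanishes. Hence $M(z_l,s_l)v_l=0$.

*The second-order condition.* We must prove $y^TNy>0$ for all nonzero $y$ with

$$y_0=0,\qquad Y_{-1}+\sum_{j>0}2^jy_j=0. \tag{13}$$

Let $d_i=2^i\max\{1,a_i^3\}$ and $S=\sum_i d_iy_i^2$. For $i\ne0$ we have $R_{ii}\ge\frac{15}{16}d_i$. For nonzero indices $i<j$, checking the three possible sign patterns gives
$$\frac{|R_{ij}|}{\sqrt{d_id_j}}\le\frac{2^ja_i^2\max\{a_j,a_j^{-1}\}}{\sqrt{d_id_j}}\le2^{(j-i)/2}\Big(\frac{a_i}{a_j}\Big)^{1/2}=4^{-(j-i)}.$$
Therefore $y^TRy\ge(\frac{15}{16}-\frac23)S>S/4$.

It remains to bound the sum (12) from above. Put $U=\sum_{j>0}2^j|y_j|$ and $W=\sum_{j>0}2^ja_j|y_j|$. Then $U\le W/32$, and the Cauchy–Schwarz inequality gives $W^2\le S/15$. By (13), $|Y_{-1}|\le U$, and $|Y_j|\le3U/2$ for $j\ge0$.

For negative $j$, the numbers $c_j$ increase with $j$ and are smaller than $1/2$. By summation by parts, the terms of (12) with $j<0$ total at most $U^2/2$. The terms with $j>0$ total at most $3UW$. Since $U^2/2+3UW\le W^2/10$, we conclude that
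$$y^TNy>S/4-S/150>0 .$$

Thus all $m+1$ points are strict local maximizers, and their values $z_l$ are distinct. ■

*Remark 1* Replacing $B$ by a PD matrix $B+cJ$ does not change $f$ on $\partial K$. A congruence that preserves $J$ only changes coordinates. Hence, in Theorems 4.3 and 5.2, $\operatorname{cond}(B)$ may be replaced by the condition number of any PD matrix $L^T(B+cJ)L$ with $L^TJL=J$.

## 6. Products of Lorentz Cones

Now let $r$ be arbitrary. Denote by $J_a$ the matrix that equals $\operatorname{diag}(1,-1,\dots,-1)$ on block $a$ and is zero elsewhere.

**Theorem 6.1** *Every symmetric SOCEiCP over $r$ cones satisfies*
$$|\sigma(A,B)|\le4^r\binom{n+r}{r+1}.$$
*If all $n_a\ge2$, there is a pair with*
$$|\sigma(A,B)|\ge2^r\lfloor n_1^2/4\rfloor\prod_{a\ge2}(n_a-1).$$
*In particular, for fixed $r$ and equal block sizes, the maximum has order $n^{r+1}$.*

*Proof* (i) *Upper bound.* Classify each block of a solution as zero, interior, or nonzero boundary. There are at most $\binom rb2^{r-b}$ patterns with $b$ boundary blocks. Fix one, and delete the rows and columns of the zero blocks, leaving dimension $n'\leq n$. The solution then satisfies
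$$\Big(\lambda B-A-\sum_as_aJ_a\Big)x=0,\qquad x^TJ_ax=0,$$
where $a$ runs over the boundary blocks.

Homogenize $(\lambda,s)$ with a coordinate $t$, and consider the Segre variety $\mathbb{CP}^{n'-1}\times\mathbb{CP}^{b+1}$, which has degree $\binom{n'+b}{b+1}$. The first equation is a linear section of it, and the equations $t^2x^TJ_ax=0$ are $b$ quadric sections. The refined Bézout inequality [3, Example 12.3.1] states that the number of irreducible components of an intersection of pure-dimensional projective varieties is at most the product of their degrees. So there are at most $2^b\binom{n+r}{r+1}$ components.

Differentiate the first equation along a component, in the chart $t=1$, and multiply by $x^T$. This gives $(x^TBx)\,d\lambda=0$. On a component containing a real solution, $x^TBx$ does not vanish identically, so $\lambda$ is constant. Summing over the patterns proves the bound.

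(ii) *Lower bound.* Let $m=\lceil n_1/2\rceil-1$ and $d_1=\lfloor n_1/2\rfloor$, and let $d_a=n_a-1$ for $a\ge2$. Choose a quadratic polynomial $q_a$ on $\mathbb R^{d_a}$ that is positive on the unit sphere and has $2d_a$ nondegenerate critical points there, with distinct values. A positive diagonal form with distinct entries, plus a small generic linear term, has these properties. Let $Q_a$ be its homogenization.

Write the first block as $(x_0^1,\bar x^1,\delta y)$ with $y\in\mathbb R^m$, and put $\tau=\sum_ax_0^a$. Define
$$x^TAx=-\sum_aQ_a(x_0^a,\bar x^a)+2\tau\sum_{j=1}^my_j+\sum_{j=1}^mj\,y_j^2,\qquad x^TBx=\tau^2+\|y\|^2+\delta\|x\|^2 .$$
On the product of the cone boundaries, with $\tau=1$, use the coordinates
$$x^1=\Big(\rho_1,\sqrt{\rho_1^2-\delta^2\|y\|^2}\,\xi_1,\ \delta y\Big),\qquad x^a=\rho_a(1,\xi_a)\quad(a\ge2),$$
where $\|\xi_a\|=1$, $\rho_a>0$ and $\sum\rho_a=1$. As $\delta\to0$, the function $f$ converges in $C^2$ on compact sets to
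$$F=\frac{h+2\sum_j y_j+\sum_j j\,y_j^2}{1+\|y\|^2},\qquad h=-\sum_a\rho_a^2\,q_a(\xi_a).$$

The function $h$ has $\prod_a2d_a$ nondegenerate critical points: each $\xi_a$ is critical for $q_a$, and $\rho_a$ is proportional to $1/q_a(\xi_a)$. Their values $-(\sum_a1/q_a(\xi_a))^{-1}$ are distinct after a generic positive rescaling of the $q_a$.

At each of these points, $F$ is the Rayleigh quotient of a matrix of order $m+1$, evaluated at $(1,y)$. The eigenvalues of this matrix are the $m+1$ simple roots of
$$\lambda-\sum_{j=1}^m\frac1{\lambda-j}=h,$$
with eigenvectors given by $y_j=1/(\lambda-j)$. Different values of $h$ give disjoint sets of roots. The Hessian of $F$ at the resulting points is block diagonal and nonsingular.

Hence, for small $\delta$, the function $f$ has $(m+1)\prod_a2d_a$ critical points on the product of the boundaries, with distinct values. Each satisfies $(\lambda B-A)x=\sum_as_aJ_ax$. Replacing $A$ by $A-T\sum_aJ_a$ with $T$ large makes all multipliers positive, so each point solves (1). ■

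Theorem 5.2, on the other hand, does not extend to products.

**Proposition 6.2** *Let $m\ge2$, $r=2$, $n_1=n_2=m+2$ and $B=I$. There is a symmetric $A$ for which NLP$_1$ has at least $m$ local non-global maximizers.*

*Proof* Take the pair $(A_0,B_0)$ of order $m+1$ from Theorem 5.3(ii). Scale both matrices by the same factor so that $B_0\pm J$ are PD, and normalize $v_l^TB_0v_l=1$. Let $z_l,s_l>0$ be the resulting values and multipliers, and put $M_l=z_lB_0-A_0-s_lJ$.

Let $\mathcal W$ be the subspace of vectors
$$x=\big(\tau,(B_0+J)^{1/2}y,\ \tau,(B_0-J)^{1/2}y\big).$$
Write $b=y^TB_0y$ and $g=y^TJy$. For $\tau=1$, membership in $K$ means $1-b\pm g\ge0$, and $\|x\|^2=2+2b$.

On $\mathcal W$ define $x^TAx=y^TA_0y+T(b-\tau^2)$, with $T>\max_ls_l$. For $\tau=1$,
$$(2+2b)\big(z_l/4-f\big)=y^TM_ly+s_lg+(T+z_l/2)(1-b).$$
The last two terms form a combination of the slacks $1-b\pm g$ with positive coefficients. The matrix $M_l$ annihilates $v_l$ and is PD on $\{d:d^TB_0v_l=d^TJv_l=0\}$. By the second-order sufficient condition, each $v_l$ gives a strict local maximizer on the normalized section of $\mathcal W\cap K$, with value $z_l/4$.

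Extend the form to $\mathbb R^n$ and subtract $L\operatorname{dist}(x,\mathcal W)^2$. Fix a small compact neighborhood of each of these $m+1$ points in the feasible set of NLP$_1$. As $L\to\infty$, the maximizers of $f$ over that neighborhood converge to the point, and their values converge to $z_l/4$. For large $L$ we obtain $m+1$ local maximizers with distinct values. ■

## 7. Conclusions

For the symmetric SOCEiCP over one Lorentz cone, the condition number of $B$ governs the worst-case size of the spectrum. Each time it passes one of the values $3,5,7,\dots$, about $2n$ further eigenvalues become possible in large dimension. The absolute maximum is $n^2-n+1$. The number of local non-global maximizers of NLP$_1$ is at most logarithmic in the condition number, in every dimension, and this order is attained. For $r$ cones of equal size, with $r$ fixed, the maximum number of eigenvalues has order $n^{r+1}$.

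Three questions remain open: the exact value of $E(n,\chi)$ for $\chi>5$, the best constant in the logarithmic bound, and the dependence of the number of eigenvalues on the condition number when $r\ge2$.
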